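# Global Observability and Sharp Observation Counts for Visual Inertial Odometry with Full Self-Calibration under Generic Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huai et al. showed that the intrinsic, extrinsic and time parameters of a rolling shutter (RS) camera-IMU system are weakly, that is locally, observable. We prove global observability and determine how many observations it takes. We use their noise-free model, with continuous IMU signals, constant biases, known gravity magnitude and a radial tangential lens. Suppose that $L$ unknown landmarks, each seen at least twice, give $N$ regular observations exposed at distinct times in a known order. If $L>1$, suppose also that the readout time is nonzero. For every such parameter value and almost every motion, the data determine all $51+3L$ unknowns when $2N>51+3L$. At equality the Jacobian has full rank for almost every motion, but uniqueness fails on an open set of motions. Thus 28 frames of one landmark suffice, as do two RS frames with 52 matches, whereas 27 frames or 51 matches do not. With 53 ordered frames of one landmark, camera timestamps are unnecessary. For rational control-affine systems, under excitation and relative degree conditions, we also prove a converse to the time offset theorem of Huai et al.

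## I. Introduction

Visual inertial odometry (VIO) recovers motion from a camera and an inertial measurement unit (IMU). With inexpensive sensors, the calibration often has to be recovered from the same data. One then needs to know whether two different calibrations can fit those data.

Huai et al. [1] gave a local answer. By a symbolic rank computation, they showed that the intrinsic and extrinsic parameters are weakly observable from the continuous track of one unknown landmark. In a separate argument they showed that constant inputs or outputs make the time offset unobservable, and reasoned that the offset and readout time are observable in general. This leaves open whether a distant calibration can fit the data, how many observations are needed, and which motions count as general.

We address these questions in the same model, under the regularity conditions of Section III.

First, Theorem 1 gives uniqueness over the whole parameter space, time parameters included, for almost every motion. It applies as soon as the scalar measurements outnumber the unknowns, and this threshold is sharp. The frame times are prescribed and may be arbitrarily close together. Each landmark must be seen twice, and the readout time must be nonzero if there are several landmarks. The true parameters are otherwise arbitrary, so special values such as zero distortion are covered.

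Second, Corollary 1 replaces the offset and readout model by an unknown exposure time for each frame.

Third, we give an explicit meaning to general motion: the IMU channels satisfy no algebraic differential equation on any interval. Every such motion gives first-order observability of all parameters from a continuous track (Corollary 2). Theorem 2 treats the time parameters of rational control-affine systems under the same condition.

Section II reviews earlier work, Section III defines the model, and Section IV states the results. Section V concludes. The proofs are in the appendices and use no computer algebra.

## II. Related Work

### A. Observability Analysis and Self-Calibration

Local observability was established for the camera extrinsics in [2], [3] and for the time offset in [4]. Full calibration was treated by Huai et al. [1] with Lie derivatives, and by Yang et al. [5] with the linearized system. The latter also list degenerate motions.

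Measurement counts are known for smaller problems. Martinelli [6] determined when visual inertial structure from motion has a unique solution, given calibrated and synchronized sensors. Kelly [7] found minimal numbers of measurements for local identifiability of a delay when the aiding sensor measures components of the navigation state directly. The associated symmetries are studied in [8]. To our knowledge, no global uniqueness theorem was available for full self-calibration (Table I).

**Table I. Comparison with the closest results.**

| Work | Unknown calibration | Conclusion | Measurement count |
|---|---|---|---|
| [1] | full | local | not determined |
| [5] | full | linearized | not determined |
| [6] | accelerometer bias | global | minimal |
| [7], [8] | delay, biases | local | minimal |
| This paper | full | global | minimal |

### B. Identification with Generic Inputs

Sontag [9] proved that $2r+1$ generic experiments separate all distinguishable values of $r$ parameters of an analytic system. Our dimension count follows the same idea. His theorem does not decide which values are distinguishable, or whether each image point gives two independent constraints. Those are the main tasks here.

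Our exciting inputs are a variant of the universal inputs of Sussmann [10] and the universal nonsingular controls of Sontag [11]. Describing excitation by differential polynomials is familiar from Ljung and Glad [12]. Lemmas 1 and 2 adapt these ideas, and we claim no novelty for them.

## III. The Camera-IMU System

### A. IMU Measurements

The input is the raw IMU signal $u=(\omega_m,a_m)\in\mathcal U=C^\infty([0,T],\mathbb R^6)$. In the axes of the camera, the angular rate and specific force of the model in [1] are

$$
\omega=R_{CB}M_g\,[\omega_m-b_g-T_s(a_m-b_a)],\qquad a=R_{CB}M_a(a_m-b_a).
$$

Here $R_{CB}\in SO(3)$, $M_g$ is invertible, $T_s$ is arbitrary, and $M_a$ is lower triangular with positive diagonal. The biases are constant.

In the same axes, let $q_i$ be the position of landmark $i$ relative to the IMU, $v$ the velocity, and $g$ the gravity vector. Then

$$
\dot q_i=-\omega\times q_i-v,\qquad \dot v=-\omega\times v+a+g,\qquad \dot g=-\omega\times g. \tag{1}
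$$

The magnitude $|g|>0$ is known. Global position and yaw, which are unobservable, do not appear. In the camera frame the landmark is at $p_i=q_i+c$, where $c$ is the extrinsic translation.

### B. Camera Measurements

For a point $p$ of positive depth $p_z$, put $\gamma=(p_x,p_y)/p_z$. The pinhole radial tangential projection is

$$
\pi(p)=\operatorname{diag}(f_x,f_y)\,\Gamma(\gamma)+o,\qquad
\Gamma(\gamma)=(1+k_1|\gamma|^2+k_2|\gamma|^4)\gamma+|\gamma|^2w+2(w\cdot\gamma)\gamma .
$$

Its eight parameters are $\kappa=(f_x,f_y,o,k_1,k_2,w)$, with $f_x,f_y>0$ and $o,w\in\mathbb R^2$. Call $p$ *visible* if $p_z>0$ and $D\pi(p)$ has rank 2. In that case $\ker D\pi(p)=\mathbb Rp$.

A *schedule* lists, for $j=1,\dots,N$, a frame stamp $t_j$ and a landmark $i(j)\in\{1,\dots,L\}$. Stamps may repeat. Observation $j$ is a point $z_j\in\mathbb R^2$, whose second coordinate is its row. With image height $h_0$, its exposure time and residual are

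$$
s_j=t_j+t_d+\Big(\frac{z_{j,2}}{h_0}-\frac12\Big)t_r,\qquad G_j=\pi\big(p_{i(j)}(s_j)\big)-z_j, \tag{2}
$$

where $t_d$ is the time offset and $t_r$ is the readout time.

### C. State Variables

The unknown $\theta$ consists of $v(0)$ and $g(0)$ (5 dimensions), the IMU parameters (30), the extrinsics (6), $\kappa$ (8), the time parameters (2), and the $q_i(0)$. It ranges over a manifold $\Theta$ of dimension

$$n=51+3L.$$

We say that $\theta$ *explains* the record $(u,z)$ if the following hold.

- **(E1)** $0<s_1<\dots<s_N<T$.
- **(E2)** Each $p_{i(j)}(s_j)$ is visible.
- **(E3)** Each $G_j$ is zero and each $\partial G_j/\partial z_j$ is invertible.

If observations share a frame, (E1) requires distinct rows and fixes the sign of $t_r$. The scan direction is thus treated as known. Invertibility in (E3) says that the row of the landmark does not move at exactly the velocity of the scan line.

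By the implicit function theorem, the inputs for which $\theta$ explains some record form an open set. We write $J=\partial G/\partial\theta$ for the $2N\times n$ measurement Jacobian, taken with $z$ and $u$ fixed.

## IV. Observability Analysis

### A. Observability Analysis Fundamentals

A *random input* is a series $u_0+\sum_k\xi_kb_k$ that converges almost surely in $\mathcal U$. Here $u_0\in\mathcal U$ is arbitrary, the $b_k$ have dense span, and the $\xi_k$ are independent and have densities. A property holds for *almost every* input if it has probability one for every random input.

Such a property holds on a dense set, since the $\xi_k$ may be supported in arbitrarily small intervals. For fixed $\theta$, the map $u\mapsto(\omega,a)$ is an affine bijection, so we also speak of almost every motion.

**Lemma 1.** *Let $\Lambda$ be a finite-dimensional manifold, and let $F$ be a $C^1$ map from an open subset of $\Lambda\times\mathcal U$ to a Euclidean space. For almost every $u$, there is no $\zeta$ with $F(\zeta,u)=0$ and $\operatorname{rank}DF(\zeta,u)>\dim\Lambda$. The derivative is taken in both variables.*

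Call a smooth input *exciting* if no nonzero polynomial in $t,u,\dot u,\ddot u,\dots$ vanishes along it on an open subinterval. This property is preserved by invertible affine changes of $u$ and by adding polynomials in $t$.

Consider a system

$$
\dot x=f_0(x)+\sum_{i=1}^{\ell}f_i(x)u_i,\qquad y=h(x). \tag{3}
$$

In connection with (3), *rational* means having components in $\mathbb R[x,1/\varpi]$ for a fixed polynomial $\varpi$. We assume that the $f_i$ and $h$ are rational and that trajectories stay in $\{\varpi\ne0\}$.

**Lemma 2.**

*(a) Almost every input is exciting.*

*(b) Let $u$ be exciting and let $\varphi_0,\dots,\varphi_\ell$ be rational. If $\varphi_0(x)+\sum u_i\varphi_i(x)$ vanishes along a trajectory on an open interval, so does each $\varphi_i$, together with all its iterated Lie derivatives.*

*(c) If a rational function and all its iterated Lie derivatives vanish at a point, then it vanishes on every trajectory through that point, for every smooth input.*

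Both lemmas are proved in Appendix A.

### B. Global Observability with Full Calibration

**Theorem 1.** *Fix $T>0$ and a schedule in which every landmark is observed at least twice. Fix any $\theta\in\Theta$, with $t_r\ne0$ if $L>1$.*

*(a) If $2N>n$, then for almost every $u$ and every record $(u,z)$ explained by $\theta$, no other element of $\Theta$ explains that record.*

*(b) If $2N\ge n$, then for almost every $u$ and every record $(u,z)$ explained by $\theta$, the Jacobian $J$ has rank $n$.*

*(c) Let $2N=n$, and suppose that $\theta$ explains at least one record. For every neighborhood $V$ of $\theta$, there is a nonempty open set of inputs $u$ for each of which $\theta$ and another element of $V$ explain a common record $(u,z)$.*

The proof is in Appendices B–D.

If $2N<n$, then $J$ has a kernel. Moreover, near an explained record $z$ is a smooth function of $(\theta,u)$. On the open set where $J$ has maximal rank, the constant rank theorem gives a continuum of explanations. Hence neither threshold can be lowered.

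**Table II. Two instances of Theorem 1.**

| Data | Full rank | Global uniqueness |
|---|---|---|
| One landmark, global or rolling shutter | 27 frames | 28 frames |
| Two RS frames | 51 matches | 52 matches |

### C. Discussions on Extensions

The camera stamps can be discarded altogether. Call the components of $\theta$ other than $t_d,t_r$ its *spatial* parameters.

**Corollary 1.** *Fix $\theta$ and a schedule with $L=1$ and $N\ge53$. For almost every $u$, the following holds for every record $(u,z)$ explained by $\theta$. Suppose that some spatial parameters and some times $0<\tilde s_1<\dots<\tilde s_N<T$ make the landmark visible at each $\tilde s_j$, with projection $z_j$. Then these are the spatial parameters of $\theta$, and $\tilde s_j=s_j$ for all $j$.*

Since the schedule is arbitrary, this covers clock drift and jitter that do not depend on the motion.

If $|g|$ is unknown, multiplying $q_i,v,g,c,M_a$ by one positive number leaves the record unchanged, as observed in [1]. Any explanation can be rescaled to the true $|g|$. So, in the setting of Theorem 1(a), this is the only ambiguity, even globally.

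For a continuous track there is a statement with no exceptional set beyond the explicit excitation condition.

**Corollary 2.** *Let $L=1$, let $\theta\in\Theta$ be arbitrary, and let $u$ be exciting. Suppose that the landmark is visible on an open interval $I\subset(0,T)$. If a tangent vector $\delta\theta$ annihilates the linearized residual at every exposure time in $I$, then $\delta\theta=0$.*

### D. Observability of Time Parameters

In system (3), let a component $y_*$ of $y$ play the role of the image row. A sample stamped $t$ is taken at time $t+t_d+t_ry_*$. A perturbation is invisible to first order on an open interval $I$ when

$$
Dh(x)\,\delta x+(\delta t_d+\delta t_r\,y_*)\,\dot y=0\quad\text{on }I, \tag{4}
$$

where $\delta x$ solves the variational equation. The offset is *first-order observable* if (4) with $\delta t_r=0$ forces $\delta t_d=0$. The pair $(t_d,t_r)$ is first-order observable if (4) forces $\delta t_d=\delta t_r=0$. Write $h^{[k]}=\mathcal L_{f_0}^kh$.

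**Theorem 2.** *Consider a rational system (3) and a trajectory on $I$.*

*(a) If $\mathcal L_{f_i}h^{[k]}\equiv0$ for all $i\ge1$ and $k\ge0$, then the offset is first-order unobservable, whatever the input.*

*(b) Otherwise, let $k$ be least such that $\mathcal L_{f_i}h^{[k]}\not\equiv0$ for some $i\ge1$. Assume that one of these functions is nonzero somewhere on the trajectory and that $u$ is exciting. Then the offset is first-order observable. The pair $(t_d,t_r)$ is first-order observable if and only if $y_*$ is not constant.*

Theorem 1 of [1] says that constant inputs or outputs make the offset unobservable. Part (b) gives a converse: under its relative degree condition, an unobservable offset forces the input to satisfy an algebraic differential equation on some subinterval. It also identifies the exception for the readout time as a constant row, even if the other outputs vary.

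Theorem 2 and Corollary 2 are proved in Appendix E.

## V. Conclusion and Future Work

Under the hypotheses of Theorem 1, almost every motion determines the full calibration once the measurements outnumber the unknowns. The result concerns exact data, and very short records may be poorly conditioned. Quantitative stability bounds, sampled IMU signals and constrained vehicle motion remain to be studied.

## Appendix A. Generic and Exciting Inputs

*Proof of Lemma 1.* Put $D=\dim\Lambda$. By density, a rank above $D$ is attained using $\zeta$ and finitely many directions $b_1,\dots,b_k$. Fix $k$ and $D+1$ components of $F$, and condition on $\xi_{k+1},\xi_{k+2},\dots$.

The points $(\zeta,\xi_1,\dots,\xi_k)$ where these components vanish with independent differentials form a manifold of dimension $k-1$. Its projection to $\mathbb R^k$ is Lebesgue null. The corresponding set of inputs is Borel, being the projection of a locally closed set along the $\sigma$-compact space $\Lambda$. Fubini's theorem and a countable union finish the proof. ∎

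*Proof of Lemma 2.* (a) Fix an interval with rational endpoints and $M$ distinct monomials in $t,u,\dots,u^{(r)}$. The monomials are linearly independent on open sets. So there are $M$ points, with distinct $t$-coordinates in the interval, at which their evaluation matrix is invertible.

With these times fixed, the determinant is a nonzero polynomial in the $r$-jets of $u$ at those times. For large $k$, these jets are a surjective affine function of $\xi_1,\dots,\xi_k$. The determinant is therefore almost surely nonzero, which excludes any relation among the monomials on the interval. There are countably many choices.

(b) Suppose, say, that $\varphi_\ell(x)\ne0$ on a subinterval. Solve the relation for $u_\ell$, substitute in (3), and differentiate. The $\ell(r+1)$ components of $u,\dots,u^{(r)}$ become quotients of polynomials, with nonvanishing denominators, in $\dim x+(\ell-1)(r+1)$ variables. For $r\ge\dim x$ they are algebraically dependent, contradicting excitation.

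Hence $\varphi_1,\dots,\varphi_\ell$ vanish along the trajectory, and so does $\varphi_0$. Differentiating $\varphi_i(x)=0$ gives a relation of the same form with coefficients $\mathcal L_{f_j}\varphi_i$. Now use induction.

(c) The ring $\mathbb R[x,1/\varpi]$ is Noetherian. So finitely many of the iterated Lie derivatives, including the function itself, generate the ideal generated by all of them. Along a trajectory, their values solve a homogeneous linear differential system with zero initial data. ∎

## Appendix B. When Two IMU Models Move Together

Let $\tilde\theta$ be a second parameter value, and mark its quantities with a tilde. For the same raw input,

$$
\tilde\omega=K\omega+Sa+\omega_*,\qquad \tilde a=Aa+a_*,
$$

with $K$ invertible and $\det A>0$. The map $(R_{CB},M_a)\mapsto R_{CB}M_a$ is a diffeomorphism onto the matrices of positive determinant. Hence $(K,S,A,\omega_*,a_*)$ are coordinates for the 33 parameters $R_{CB},M_a,M_g,T_s,b_a,b_g$.

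Call $\tilde\theta$ *similar* if these coordinates equal $(Q,0,\lambda Q,0,0)$ with $Q\in SO(3)$ and $\lambda>0$. Call a tangent vector $\delta\theta$ at $\theta$ *similar* if their variations equal $(\Omega,0,\Omega+\lambda I_3,0,0)$ with $\Omega$ skew and $\lambda\in\mathbb R$. We use $\delta$ for parameter variations and $\Delta$ for input variations.

**Lemma 3.** *Fix a landmark $q$, a time $s\in(0,T)$ and $\mu\in\mathbb R^3$. Let*

$$
\dot\alpha=-\omega\times\alpha-a\times\beta,\qquad \dot\beta=-\omega\times\beta-m,\qquad \dot m=-\omega\times m, \tag{5}
$$

*with $(\alpha,\beta,m)(s)=(q(s)\times\mu,\,0,\,\mu)$.*

*(a) We have $\beta=(s-t)m$ and*

$$
\mu\cdot\Delta q(s)=-\int_0^s(\alpha\cdot\Delta\omega+\beta\cdot\Delta a)\,dt. \tag{6}
$$

*In particular, variations of $a$ in any open subinterval of $(0,s)$ move $q(s)$ in every direction.*

*(b) Let $u$ be exciting and $\mu\ne0$. Suppose that a polynomial, affine in $(\omega,a)$ and linear in $(\alpha,\beta)$, vanishes along the solution on an open subinterval of $(0,s)$. Then it is the zero polynomial.*

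*Proof.* (a) Put $r=q-(s-t)v-\frac12(s-t)^2g$. By (1), $\dot r=-\omega\times r-(s-t)a$. Hence $\alpha=r\times m$ and $\beta=(s-t)m$ solve (5), and

$$
\tfrac{d}{dt}(m\cdot\Delta r)=-\alpha\cdot\Delta\omega-\beta\cdot\Delta a .
$$

Since $\Delta r(0)=0$ and $r(s)=q(s)$, this gives (6). If $\mu\ne0$, then $\beta$ has no zero in $(0,s)$, which gives the last assertion.

(b) By Lemma 2(b), the coefficient of $1$ and of each input component is a form $X\cdot\alpha+Y\cdot\beta$ that vanishes with all its Lie derivatives along (5). The derivatives along the $a$-fields give $X\times\beta=0$. Differentiating this along the $\omega$-fields makes $X$ parallel to every vector of the plane $\beta^\perp$, so $X=0$. Then $Y\cdot\beta=0$, and the $\omega$-fields make $Y$ orthogonal to $\beta^\perp$ as well. So $Y=0$. ∎

**Lemma 4.** *Let $u$ be exciting, and consider input variations compactly supported in $I=(s_-,s)$, where $0\le s_-<s<T$.*

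*(a) If $\tilde\theta$ is not similar, then $(q(s),\tilde q(s))$ has surjective derivative onto $\mathbb R^6$. Here $q$ and $\tilde q$ are any landmarks of the two models.*

*(b) Fix $\delta\theta$ and $\delta s\in\mathbb R$, and put $Y=\delta q(s)+\delta s\,\dot q(s)$. Unless $\delta\theta$ is similar and $\delta s=0$, the pair $(q(s),Y)$ has surjective derivative onto $\mathbb R^6$.*

*Proof.* We use the following fact:

$$
x\times C^{\mathsf T}y=Cx\times y\ \text{ for all }x,y\quad\Longrightarrow\quad C\text{ is scalar}. \tag{7}
$$

Indeed, the inner product with $x$ gives $x\times Cx=0$ for all $x$.

(a) Suppose that $\mu\cdot q(s)+\tilde\mu\cdot\tilde q(s)$ has zero derivative, with $(\mu,\tilde\mu)\ne0$. Lemma 3(a) gives $\tilde\mu\neq0$ and, on $I$,

$$
\alpha+K^{\mathsf T}\tilde\alpha=0,\qquad \beta+S^{\mathsf T}\tilde\alpha+A^{\mathsf T}\tilde\beta=0. \tag{8}
$$

Differentiate the first relation in time and eliminate $\alpha,\beta$:

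$$
\omega\times K^{\mathsf T}\tilde\alpha+a\times(S^{\mathsf T}\tilde\alpha+A^{\mathsf T}\tilde\beta)
=K^{\mathsf T}(\tilde\omega\times\tilde\alpha+\tilde a\times\tilde\beta). \tag{9}
$$

By Lemma 3(b), this is an identity in $\omega,a,\tilde\alpha,\tilde\beta$.

Setting $\omega=a=0$ gives $\omega_*=a_*=0$. Since $K^{\mathsf T}(Kx\times Ky)=(\det K)\,x\times y$, the terms in $\omega$ give $K^{\mathsf T}K=(\det K)I_3$. Thus $\det K=1$ and $K\in SO(3)$. The terms in $a$, with (7) applied to $K^{\mathsf T}A$ and $K^{\mathsf T}S$, give $A=\lambda K$ and $S=\sigma K$. Here $\lambda>0$ because $\det A>0$.

In the time derivative of the second relation in (8), the terms containing $a$ sum to

$$-\sigma\,a\times K^{\mathsf T}(\sigma\tilde\alpha+2\lambda\tilde\beta).$$

Lemma 2(b), applied to the two copies of (5) together, gives $\sigma(\sigma\tilde\alpha+2\lambda\tilde\beta)=0$ on $I$. Lemma 3(b) then gives $\sigma=0$. So $\tilde\theta$ is similar.

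(b) Suppose that $\mu_1\cdot q(s)+\mu\cdot Y$ has zero derivative, with $(\mu_1,\mu)\ne0$. Again $\mu\ne0$. This function is the $\varepsilon$-derivative at $0$ of $(\mu+\varepsilon\mu_1)\cdot q_\varepsilon(s+\varepsilon\,\delta s)$, along a parameter curve with tangent $\delta\theta$. Differentiating (6) in $\varepsilon$ gives, on $I$,

$$
\delta\alpha+\delta K^{\mathsf T}\alpha=0,\qquad \delta\beta+\delta S^{\mathsf T}\alpha+\delta A^{\mathsf T}\beta=0. \tag{10}
$$

Put $\delta\omega=\delta K\omega+\delta Sa+\delta\omega_*$ and $\delta a=\delta Aa+\delta a_*$. Differentiating the first relation in time and eliminating $\delta\alpha,\delta\beta$ yields

$$
\omega\times\delta K^{\mathsf T}\alpha+a\times(\delta S^{\mathsf T}\alpha+\delta A^{\mathsf T}\beta)
=\delta K^{\mathsf T}(\omega\times\alpha+a\times\beta)+\delta\omega\times\alpha+\delta a\times\beta .
$$

By Lemma 3(b) this is an identity, so $\delta\omega_*=\delta a_*=0$. Now use

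$$Cx\times y+x\times Cy+C^{\mathsf T}(x\times y)=(\operatorname{tr}C)\,x\times y.$$

The terms in $\omega$ give $\delta K+\delta K^{\mathsf T}=(\operatorname{tr}\delta K)I_3$. Taking traces shows that $\delta K$ is skew. The terms in $a$ and (7) then give $\delta A-\delta K=\lambda I_3$ and $\delta S=\sigma I_3$.

In the time derivative of the second relation in (10), the terms containing $a$ sum to $-2\sigma\,a\times\beta$. Lemma 2(b), applied to (5) and its variation, gives $\sigma=0$. Thus $\delta\theta$ is similar.

Finally, letting $t\to s$ in (10) gives $\delta\beta(s)=0$. But $\beta_\varepsilon=(s+\varepsilon\,\delta s-t)m_\varepsilon$, so $\delta\beta(s)=\delta s\,\mu$. Hence $\delta s=0$. ∎

## Appendix C. The Lens Cannot Imitate a Rotation

**Lemma 5.**

*(a) Let $Q\in SO(3)$. If $\tilde\pi(Qp)=\pi(p)$ on a nonempty open set where $p$ and $Qp$ have positive depth, then $Q=I_3$ and $\tilde\kappa=\kappa$.*

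*(b) Let $\Omega$ be skew. If $D\pi(p)\Omega p+\delta\pi(p)=0$ on a nonempty open set, then $\Omega=0$ and $\delta\kappa=0$.*

*Proof.* (a) The equality is an identity of rational maps. Each projection is a nonconstant polynomial in $\gamma$, so its pole set is exactly the plane $p_z=0$. Therefore $Q$ preserves this plane. By positivity of depth, it is a rotation about the optical axis.

The linear terms in $\gamma$ show that the corresponding planar rotation is diagonal with positive entries, so $Q=I_3$. Comparing the terms of degrees $0,1,2,3,5$ gives $\tilde\kappa=\kappa$.

(b) The image motion induced by $\Omega$ is $b+\nu\gamma^\perp+(b\cdot\gamma)\gamma$, where $(b,\nu)\in\mathbb R^2\times\mathbb R$ are linear coordinates for $\Omega$. With $\Phi=\operatorname{diag}(\delta f_x/f_x,\delta f_y/f_y)$, the hypothesis becomes the polynomial identity

$$
D\Gamma\,[\,b+\nu\gamma^\perp+(b\cdot\gamma)\gamma\,]+\Phi\Gamma+\delta\Gamma+\operatorname{diag}(f_x,f_y)^{-1}\delta o=0 .
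$$

Let $k\in\{1,2,3,5\}$ be the degree of $\Gamma$, and denote homogeneous parts by subscripts. The terms of degree $k+1$ give

$$k(b\cdot\gamma)\Gamma_k+(\delta\Gamma)_{k+1}=0.$$

- If $k=3$ or $5$, the second term is zero, so $b=0$.
- If $k=2$, then $w\ne0$ and $(\delta\Gamma)_3$ is parallel to $\gamma$. The planar cross product with $\gamma$ gives $(b\cdot\gamma)|\gamma|^2(w\times\gamma)=0$, so $b=0$.
- If $k=1$, the same cross product gives $\delta w=0$, and then $b=0$.

The linear terms now give $\nu=0$ and $\Phi=0$. The remaining terms give $\delta\kappa=0$. ∎

## Appendix D. Counting the Observations

### 1. Proof of Theorem 1(a) and (b)

By Lemma 2(a), we may assume that $u$ is exciting. Let $\theta$ explain $(u,z)$.

For (a), a *rival* is a value $\tilde\theta\ne\theta$ explaining the same record, and we put $H_j=\tilde G_j$. For (b), a rival is a vector $\delta\theta\ne0$ in $\ker J$, and we put $H_j=\delta G_j$. We call these finite and infinitesimal rivals. In both cases $G_j=H_j=0$. With $p=p_{i(j)}(s_j)$, and with $Y$ as in Lemma 4(b) for $\delta s=\delta s_j$,

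$$
\delta G_j=D\pi(p)(Y+\delta c)+\delta\pi(p). \tag{11}
$$

Given a rival, we shall exhibit a system of equations that it satisfies and whose rank exceeds $\dim\Lambda$. The coordinates of $\Lambda$ will be $z\in\mathbb R^{2N}$ and some coordinates of the rival. All the systems come from one countable list, so Lemma 1 excludes rivals for almost every $u$.

**Case 1: the rival is not similar.** For a finite rival, sort the distinct values among all $s_j$ and $\tilde s_j$. By (E1), each value carries either one exposure or one from each model. Assign to it the input variations supported between it and the preceding value.

By causality, the derivative of $(G,H)$ in these directions is block triangular. Its diagonal blocks are onto, by Lemmas 3(a) and 4(a) and (E2). The rank is therefore $4N$, which exceeds $\dim\Lambda=2N+n$ when $2N>n$.

For an infinitesimal rival, (11) and Lemma 4(b) give rank $4N$ in the same way. We may restrict $\delta\theta$ to a unit sphere. Then $\dim\Lambda=2N+n-1<4N$ when $2N\ge n$.

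**Structure of similar rivals.** A similar rival has 22 *shared* coordinates: four for the similarity, and 18 for $v(0),g(0),c,\kappa,t_d,t_r$. Call them *trivial* if they agree with those of $\theta$ (finite rival) or are zero (infinitesimal rival). There are three further coordinates per landmark.

In the finite and infinitesimal cases respectively, put

$$
d_i=\lambda^{-1}Q^{\mathsf T}\tilde q_i-q_i,\qquad d_i=\delta q_i-(\Omega+\lambda I_3)q_i .
$$

Define $d_v,d_g,e$ from $v,g,c$ by the same formulas. Then $(d_i,d_v,d_g)$ solves (1) with $a$ replaced by $0$. Let $\dot R=R[\omega]_\times$ and $R(0)=I_3$. It follows that

$$
d_i=R^{\mathsf T}P_i,\qquad P_i(t)=d_i(0)-t\,d_v(0)-\tfrac12t^2d_g(0). \tag{12}
$$

The polynomial $P_i$ does not depend on $u$. We use $d_i(0)$ as the coordinates of landmark $i$.

Call observation $j$ *synchronous* if $\tilde s_j=s_j$, respectively $\delta s_j=0$. For such an observation, write $i=i(j)$, $p=p_i(s_j)$ and $d=d_i(s_j)$. Then $\Psi(p,d)=0$, where in the two cases

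$$
\Psi(p,d)=\tilde\pi\big(Q(p+d+e)\big)-\pi(p),\qquad
\Psi(p,d)=D\pi(p)(\Omega p+d+e)+\delta\pi(p).
$$

By (E2), the kernel of $\partial\Psi/\partial d$ is spanned by $\rho=p+d+e$, respectively $\rho=p$. Call a synchronous observation *critical* if $P_i(s_j)=0$.

Let $\bar s_j=\max(s_j,\tilde s_j)$ for a finite rival and $\bar s_j=s_j$ otherwise. Put $\bar s_0=0$ and $I_j=(\bar s_{j-1},\bar s_j)$. Block $j$ of our system consists of $G_j$ and the further equations chosen below. Its directions are the variations of $z_j$ and the input variations supported in $I_j$.

These directions do not affect earlier blocks, so the total rank is at least the sum of the block ranks. By Lemma 3(a), $G_j$ has rank 2 using input variations alone. Define the *gain* of a block as its rank minus 2. It suffices to show that the total gain exceeds the number of rival coordinates in $\Lambda$.

*(i) A nonsynchronous observation has gain 2.* Use $(G_j,H_j)$. For an infinitesimal rival, apply Lemma 4(b). For a finite rival, input variations just before $\bar s_j$ move the later residual arbitrarily and fix the earlier one. By (E3), $z_j$ moves the earlier one arbitrarily.

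*(ii) A synchronous noncritical observation has gain at least 2.* A variation of $\omega$ in $I_j$ rotates $R(s_j)$ by the arbitrary vector $\int R\,\Delta\omega\,dt$. A variation of $a$ moves $p$ arbitrarily without changing $R$. Thus $\Delta p\in\mathbb R^3$ and $\Delta d\in d^\perp$ can be prescribed independently.

If $d\cdot\rho\ne0$, then $(G_j,\Psi)$ has rank 4. If $d\cdot\rho=0$, adjoin this equation. The variation $\Delta p=0$, $\Delta d=\rho$ fixes $G_j$ and $\Psi$ to first order, and changes $d\cdot\rho$ at rate $|\rho|^2>0$. An independent direction in $d^\perp$ changes $\Psi$. The rank is again at least 4.

*(iii) A critical observation has gain at least 1 if $P_i\not\equiv0$ and $t_r\ne0$.* Some derivative, possibly of order zero, of a component of $P_i$ has a simple zero at $s_j$. Adjoin this equation. By (2) it is moved by $z_j$, and it is independent of $u$.

*(iv) A critical observation has gain at least 1 if $P_i\equiv0$ and the shared coordinates are nontrivial.* Suppose first that the analytic map $\Psi(\cdot,0)$ is not identically zero near $p$. Some partial derivative $\chi$ of one of its components, possibly of order zero, satisfies $\chi(p)=0$ and $\nabla\chi(p)\ne0$. The block directions move $(z_j,p)$ arbitrarily, so $(G_j,\chi)$ has rank 3.

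Suppose instead that $\Psi(\cdot,0)\equiv0$ near $p$. We claim that $e=0$. For a finite rival, differentiating in the radial direction gives $D\tilde\pi(Q(p+e))Qp=0$. For an infinitesimal rival, the part homogeneous of degree $-1$ gives $D\pi(p)e=0$. In either case $e$ is parallel to every $p$ in an open set, which proves the claim.

Lemma 5 now shows that the rotation and lens coordinates are trivial. From $P_i\equiv0$ we have $d_v(0)=d_g(0)=0$. Since $|g|$ is fixed, the scale coordinate is trivial. So are the coordinates of $g(0)$, $v(0)$ and $c$.

Only the time coordinates can be nontrivial. Hence $\tilde s_j-s_j$, respectively $\delta s_j$, is a nonzero affine function of the row that vanishes at $z_j$. Adjoin this equation. It is moved by $z_j$ and is independent of $u$.

**Case 2: the rival is similar, with trivial shared coordinates.** Some $P_i$ is a nonzero constant. Put only its three coordinates in $\Lambda$, and use $G_j$ alone for the other landmarks. Landmark $i$ has at least two observations, all of type (ii). The gain is at least $4>3$.

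**Case 3: the rival is similar, with nontrivial shared coordinates.** Let landmark $i$ have $N_i\ge2$ observations. Its *net gain* is the gain of its observations minus the number of its coordinates in $\Lambda$.

If it has no critical observation, its net gain is at least $2N_i-3\ge N_i-1$.

Otherwise, let $j$ be its first critical observation. Eliminate its three coordinates by substituting

$$d_i(0)=s_jd_v(0)+\tfrac12s_j^2d_g(0).$$

In block $j$, use only $G_j$ and input variations. Since $z_j$ is not varied, the substitution affects neither triangularity nor the other blocks.

By (i)–(iv), each of the other $N_i-1$ observations gains at least 1, unless it is critical with $t_r=0$ and $P_i\not\equiv0$. This exception requires $L=1$. It concerns at most one further observation, because $P_i$ has at most two zeros.

The total net gain is therefore at least $N-L-1$. From $2N\ge51+3L$ we obtain

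$$N-L-1\ge\frac{49+L}{2}\ge25>22 .$$

This exceeds the number of shared coordinates, which proves (a) and (b). ∎

### 2. Proof of Theorem 1(c)

Let $\theta$ explain $(u^0,z^0)$, with exposure times $s_j$, and put $s_0=0$. Obtain $\theta'\in V$ by lowering $t_d$ by a small $\varepsilon>0$, so that $s_{j-1}<s'_j=s_j-\varepsilon$ for all $j$. We may take $V$ open.

Reparametrize the motion of the rig by a smooth time change that is the identity near $0$ and equals $s_j$ on $[s_j',s_j]$. Let $u^1$ be the resulting IMU signal. The rig rests at its former exposure poses during these intervals. Hence both $\theta$ and $\theta'$ explain $(u^1,z^0)$, each with $\partial G/\partial z=-I_{2N}$.

The $2N$ exposure times are distinct. By Lemma 3(a), the pair $(G(\theta),G(\theta'))$ has surjective derivative in $u$. Its derivative in $z$ has rank $2N$. Since polynomials are dense in $\mathcal U$, there is a $2N$-dimensional space $E$ of polynomial inputs such that the derivative in $(z,\eta)\in\mathbb R^{2N}\times E$ is invertible. By the implicit function theorem, for every $u$ near $u^1$ there is $(z,\eta)$ near $(z^0,0)$ such that both values explain $(u+\eta,z)$.

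We claim that, for almost every such $u$, the Jacobian of $\theta'$ is invertible at this record. Repeat the proof of (b) for $\theta'$ and the input $u+\eta$, which is exciting whenever $u$ is. Add $\eta$ to the coordinates of $\Lambda$, and add $G(\theta)=0$ to the equations.

For the old block $j$, use input variations in $(s_{j-1},s_j')$. After it, insert the block $G_j(\theta)$, with input variations in $(s'_j,s_j)$. The derivative remains block triangular, and each new block has rank 2. Thus the rank bound and $\dim\Lambda$ both increase by $2N$, and Lemma 1 proves the claim.

Fix one such record $(u^2,z^2)$. By (E3), every $u$ near $u^2$ has a record $(u,z)$ explained by $\theta$, with $z$ near $z^2$. Since the Jacobian of $\theta'$ is invertible, a parameter value near $\theta'$ explains the same record. For $u$ close enough to $u^2$, this value lies in $V$ and differs from $\theta$. ∎

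### 3. Proof of Corollary 1

Repeat the argument for finite rivals, with the $\tilde s_j$ as coordinates in place of $\tilde t_d,\tilde t_r$. The rival's residual has $z_j$-derivative $-I_2$, so its condition (E3) is automatic.

For a nonsimilar rival, the rank is $4N$ and $\dim\Lambda=52+3N<4N$.

For a similar rival, substitute $\tilde s_j=s_j$ at the synchronous observations. Each nonsynchronous observation adds one coordinate and gains 2, by (i).

If the spatial parameters differ, they contribute 23 coordinates. Every synchronous observation then gains at least 1, with at most two exceptions at zeros of a nonzero $P_1$. This follows from (ii) and the first alternative in (iv), since the second alternative would make the spatial parameters equal. After subtracting the time coordinates, the gain is at least $N-2>23$.

If the spatial parameters agree, they contribute no coordinates, and a single nonsynchronous observation suffices. ∎

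## Appendix E. Observability along Exciting Inputs

*Proof of Theorem 2.* We apply Lemma 2 to the rational system satisfied by $(x,\delta x)$.

(a) Take $\delta t_d=1$, $\delta t_r=0$ and $\delta x(s_0)=-f_0(x(s_0))$ at some $s_0\in I$. Put $\varphi_k=Dh^{[k]}\delta x+h^{[k+1]}$. All these functions vanish at $s_0$. The Lie derivative of $\varphi_k$ is $\varphi_{k+1}$ along the drift and zero along the control fields. Lemma 2(c) gives $\varphi_0=0$ on $I$, which is (4).

(b) For $j\le k$, the $j$th time derivatives of $y$ and $Dh\,\delta x$ are $h^{[j]}$ and $Dh^{[j]}\delta x$. Differentiating (4) $k$ times therefore gives

$$
\varphi(x,\delta x)+(\delta t_d+\delta t_r\,y_*)\sum_{i=1}^{\ell}u_i\,\mathcal L_{f_i}h^{[k]}=0,
$$

with $\varphi$ rational. By Lemma 2(b), each coefficient of $u_i$ vanishes. Hence $\delta t_d+\delta t_r\,y_*$ vanishes on a subinterval. By Lemma 2(b) and (c), it vanishes on all of $I$.

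If $\delta t_r=0$, this gives $\delta t_d=0$. If $\delta t_r\ne0$, then $y_*$ is constant. Conversely, if $y_*$ is constant, then $\delta x=0$, $\delta t_r=1$, $\delta t_d=-y_*$ solves (4). ∎

*Proof of Corollary 2.* The vector $X=(q,v,g,\delta q,\delta v,\delta g)$ obeys a polynomial control-affine system. Along the track we have $z=\pi(p)$. So the linearized residual (11) is affine in $u$, with coefficients in $\mathbb R[X,1/p_z]$.

Suppose that it vanishes on $I$ for some $\delta\theta\ne0$, and fix $s_0\in I$. By Lemma 2(b) and (c), it vanishes on every trajectory through $X(s_0)$ along which the depth stays positive, whatever the input.

Take $s_0$ as the new time origin. The flow of (1) is invertible, so the transported vector $\delta\theta$ is nonzero. Choose a motion that keeps the depth positive and comes to rest with the landmark visible. Choose 27 stamps with distinct exposure times in the resting period.

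Every nearby input then has a record explained by $\theta$, and $J\,\delta\theta=0$ at that record. This contradicts Theorem 1(b), whose conclusion holds on a dense set of inputs. ∎

## References

[1] J. Huai, Y. Lin, Y. Zhuang, C. Toth, and D. Chen, "Observability analysis and keyframe-based filtering for visual inertial odometry with full self-calibration," arXiv:2201.04989, 2022.

[2] F. M. Mirzaei and S. I. Roumeliotis, "A Kalman filter-based algorithm for IMU-camera calibration: Observability analysis and performance evaluation," *IEEE Trans. Robot.*, vol. 24, 2008.

[3] J. Kelly and G. S. Sukhatme, "Visual-inertial sensor fusion: Localization, mapping and sensor-to-sensor self-calibration," *Int. J. Robot. Res.*, vol. 30, 2011.

[4] M. Li and A. I. Mourikis, "Online temporal calibration for camera-IMU systems: Theory and algorithms," *Int. J. Robot. Res.*, vol. 33, 2014.

[5] Y. Yang, P. Geneva, X. Zuo, and G. Huang, "Online self-calibration for visual-inertial navigation systems: Models, analysis and degeneracy," arXiv:2201.09170, 2022.

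[6] A. Martinelli, "Closed-form solution of visual-inertial structure from motion," *Int. J. Comput. Vis.*, vol. 106, 2014.

[7] J. Kelly, "On the identifiability of aided inertial navigation under measurement delays: A geometric approach," arXiv:2606.29123, 2026.

[8] J. Kelly, P. T. Kyaw, and M. Giamou, "Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays," arXiv:2607.03699, 2026.

[9] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[10] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, vol. 12, 1979.

[11] E. D. Sontag, "Universal nonsingular controls," *Systems Control Lett.*, vol. 19, 1992.

[12] L. Ljung and T. Glad, "On global identifiability for arbitrary model parametrizations," *Automatica*, vol. 30, 1994.
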